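# The Sharp Step-Size Condition for an Inertial Algorithm for Common Points of Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hanjing, Pholasa and Suantai proved that an inertial forward-backward algorithm converges weakly to a common minimizer of two composite convex problems. They asked whether its step sizes $\sigma_k,\sigma_k^*$ can be chosen without the Lipschitz constants of the gradients. We show that prescribed vanishing steps suffice, and we find how fast they may vanish. Suppose that the weights of both problems stay away from zero, that the steps and the inertia eventually obey explicit upper bounds, and that the steps are nonincreasing up to a constant factor. Then the algorithm converges weakly to a common minimizer, for every pair of problems that has one, if and only if $\inf_k k\sigma_k>0$ and $\inf_k k\sigma_k^*>0$. Thus the steps $1/k$ always work, while the steps $1/(k\log(k+1))$ can produce a sequence with no weak limit. For finite-valued objectives, no monotonicity is needed and the exact condition becomes $\sum\sigma_k=\sum\sigma_k^*=\infty$. The inertial parameters need not be summable.

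**Keywords:** Hilbert space; forward-backward algorithm; common minimizer; vanishing step sizes; weak convergence

**MSC:** 47H10; 47J25; 65K05; 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\mathcal I$ for the identity and $\rightharpoonup$ for weak convergence.

Many models in imaging and learning minimize a sum $\phi_1+\phi_2$, where $\phi_1$ is convex with an $\mathcal L$-Lipschitz gradient and $\phi_2$ is proper, convex and lower semi-continuous. The basic method is *forward-backward splitting* [1]:

$$z^{k+1}=\operatorname{prox}_{\sigma_k\phi_2}(\mathcal I-\sigma_k\nabla\phi_1)z^k,\qquad 0<\sigma_k<2/\mathcal L. \tag{1}$$

Hanjing, Pholasa and Suantai [2] sought a point that solves two such problems at once:

$$\min_{x\in\mathcal H}\ \phi_1(x)+\phi_2(x)\qquad\text{and}\qquad\min_{x\in\mathcal H}\ \omega_1(x)+\omega_2(x). \tag{2}$$

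Their method is Algorithm 1 below. They proved its weak convergence [2, Theorem 1] under three conditions:

- (A1) The weights $\beta_k,\gamma_k$ stay in compact subintervals of $(0,1)$.
- (A2) The inertial parameters satisfy $\alpha_k\ge0$ and $\sum\alpha_k<\infty$.
- (A3) The steps $\sigma_k,\sigma_k^*$ lie in $(0,2/\mathcal L_1)$ and $(0,2/\mathcal L_2)$, respectively, and converge to limits in these intervals.

They left open whether the steps can be chosen independently of the Lipschitz constants $\mathcal L_1,\mathcal L_2$.

For a single problem, the Lipschitz constant can be avoided by a linesearch [3,4] or by local curvature estimates [5]. Another option is to prescribe steps that tend to zero. For the proximal point method, Brézis and Lions [6] showed that $\sum\sigma_k=\infty$ suffices for weak convergence. When two nonsmooth terms are treated separately, the available results are more restricted. Passty [7] obtained weak convergence of *averages* of the iterates for steps in $\ell^2\setminus\ell^1$. Convergence of the iterates themselves was proved under bounds on subgradients, by Bertsekas [8] in $\mathbb R^n$ and by Bello Cruz [9] in Hilbert spaces.

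Non-summable inertia goes back to Alvarez and Attouch [10], and there are now general theorems for inertial iterations of operator families [11,12]. These theorems require asymptotic demiclosedness of the family, much as [2] requires the NST-condition (I). Both properties fail in general for vanishing steps, since the operator in (1) then tends to the identity on $\operatorname{dom}\phi_2$.

In this work, we answer the question of [2] without changing the algorithm. For steps that are nonincreasing up to a constant factor, and under conditions (B1)–(B3) below, Theorem 1 shows that

$$\inf_k k\sigma_k>0\qquad\text{and}\qquad\inf_k k\sigma_k^*>0 \tag{3}$$

is necessary and sufficient for weak convergence on all problems (2) with a common solution. No subgradient bound or qualification condition is imposed. In particular, the classical conditions $\sum\sigma_k=\infty$ and $\sum\sigma_k^2<\infty$ are not sufficient. To our knowledge, the threshold (3) is new. Theorem 2 gives two settings in which divergence of the two step series is enough.

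Several ideas are borrowed. The weights $t_k$ that absorb the inertia are those of Attouch and Cabot [13]. Using an earlier iterate as the comparison point is familiar from last-iterate analysis [14]. Our counterexample moves a vector through small angles on widely separated scales, as in the examples of Hundal [15] and of Kopecká and Paszkiewicz [16]. The comparison of two weak cluster points in Theorem 2 follows Dye and Reich [17].

## 2. Preliminaries

We use two standard facts from [18].

- (Baillon–Haddad) If $\phi$ is convex and $\nabla\phi$ is $\mathcal L$-Lipschitz, then $\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge\|\nabla\phi(x)-\nabla\phi(y)\|^2/\mathcal L$.
- (Moreau) If $h$ is the support function of a nonempty closed convex set $\mathcal C$, then $\mathcal I-\operatorname{prox}_h$ is the projection $\mathbb P_{\mathcal C}$.

For a proper lower semi-continuous convex function $h\ge0$ and $\sigma>0$, put

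$$\mathcal E_h(\sigma,x):=\inf_{v\in\mathcal H}\{\|x-v\|^2+\sigma h(v)\}.$$

This is a multiple of a Moreau envelope. Hence it is convex and continuous in $x$, so weakly lower semi-continuous, and it vanishes exactly where $h$ does. Directly from the definition,

$$\mathcal E_h(\sigma,x)\le\sigma h(x),\qquad \mathcal E_h(\sigma',x)\le\max\{1,\sigma'/\sigma\}\,\mathcal E_h(\sigma,x). \tag{4}$$

**Lemma 1** (Opial; see [18]). *Let $\emptyset\ne\Theta\subset\mathcal H$. If $\lim_k\|x^k-u\|$ exists for every $u\in\Theta$, and every weak cluster point of $\{x^k\}$ lies in $\Theta$, then $\{x^k\}$ converges weakly to a point of $\Theta$.*

**Lemma 2.** *Let $\phi_1,\phi_2$ be as in (1), suppose that $\phi_1+\phi_2$ has a minimizer, and put $f:=\phi_1+\phi_2-\min(\phi_1+\phi_2)$. Let $\sigma>0$, $p=\operatorname{prox}_{\sigma\phi_2}(w-\sigma\nabla\phi_1(w))$ and $a=\|p-w\|$.*

*(i) For $v\in\operatorname{dom}f$,*
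$$\|p-v\|^2\le\|w-v\|^2-(1-\sigma\mathcal L)a^2+2\sigma(f(v)-f(p)).$$

*(ii) If $\sigma\mathcal L\le2$, then for all $x\in\mathcal H$,*
$$\|p-x\|^2\le\|w-x\|^2+2a^2+2\mathcal E_f(\sigma,x).$$

*(iii) If $\kappa',\theta>0$, $\kappa'+\theta\le1-\sigma\mathcal L/2$ and $f(u)=0$, then*
$$\|p-u\|^2\le\|w-u\|^2-\kappa'a^2-2\theta\sigma f(p).$$

**Proof.** (i) We have $(w-p)/\sigma-\nabla\phi_1(w)\in\partial\phi_2(p)$. Convexity and the descent lemma give $\phi_1(v)\ge\phi_1(p)+\langle\nabla\phi_1(w),v-p\rangle-\mathcal La^2/2$. Therefore

$$f(v)\ge f(p)+\langle w-p,v-p\rangle/\sigma-\mathcal La^2/2.$$

Now use $2\langle w-p,p-v\rangle=\|w-v\|^2-\|p-v\|^2-a^2$.

(ii) For $v\in\operatorname{dom}f$, part (i) gives

$$\|p-x\|^2-\|w-x\|^2=\|p-v\|^2-\|w-v\|^2+2\langle p-w,v-x\rangle\le2a^2+2\sigma f(v)+\|v-x\|^2.$$

Take the infimum over $v$.

(iii) Put $G=\nabla\phi_1(w)-\nabla\phi_1(u)$. Since $-\nabla\phi_1(u)\in\partial\phi_2(u)$, monotonicity of $\partial\phi_2$ and the Baillon–Haddad inequality give

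$$\langle w-p,p-u\rangle\ge\sigma\langle G,p-u\rangle\ge\sigma\big(\|G\|^2/\mathcal L-a\|G\|\big)\ge-\sigma\mathcal La^2/4.$$

Thus $\|p-u\|^2\le\|w-u\|^2-(1-\sigma\mathcal L/2)a^2$. Add $1-\theta$ times this inequality to $\theta$ times (i) with $v=u$. The coefficient of $-a^2$ becomes $1-\sigma\mathcal L/2-\theta\sigma\mathcal L/2\ge\kappa'$. $\square$

## 3. Main Results

We keep the assumptions of [2] on the problems:

- $\phi_1,\omega_1:\mathcal H\to\mathbb R$ are convex and differentiable, and their gradients are Lipschitz with constants $\mathcal L_1,\mathcal L_2>0$;
- $\phi_2,\omega_2:\mathcal H\to\mathbb R\cup\{\infty\}$ are proper, convex and lower semi-continuous;
- $\Theta:=\operatorname{Argmin}(\phi_1+\phi_2)\cap\operatorname{Argmin}(\omega_1+\omega_2)\neq\emptyset$.

Write $f:=\phi_1+\phi_2-\min(\phi_1+\phi_2)$ and $g:=\omega_1+\omega_2-\min(\omega_1+\omega_2)$.

**Algorithm 1** ([2]). Given $z^0,z^1\in\mathcal H$, for $k=1,2,\dots$ compute

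$$\begin{aligned}
w^k&=z^k+\alpha_k(z^k-z^{k-1}), & p^k&=\operatorname{prox}_{\sigma_k\phi_2}(\mathcal I-\sigma_k\nabla\phi_1)w^k,\\
y^k&=w^k+\beta_k(p^k-w^k), & q^k&=\operatorname{prox}_{\sigma_k^*\omega_2}(\mathcal I-\sigma_k^*\nabla\omega_1)y^k,\\
z^{k+1}&=(1-\gamma_k)p^k+\gamma_kq^k.
\end{aligned}$$

Put $\lambda_k:=1-\gamma_k+\gamma_k\beta_k$. We use the following conditions on the parameters.

- **(B1)** $\beta_k,\gamma_k\in[0,1]$, $\inf_k\gamma_k>0$ and $\inf_k\lambda_k>0$.
- **(B2)** $\sigma_k,\sigma_k^*>0$ and $\kappa:=1-\frac12\max\{\mathcal L_1\limsup\sigma_k,\ \mathcal L_2\limsup\sigma_k^*\}>0$.
- **(B3)** $\alpha_k\ge0$ and $\limsup\alpha_k<\kappa/5$.
- **(B4)** There is $Q\ge1$ such that $\sigma_n\le Q\sigma_m$ and $\sigma_n^*\le Q\sigma_m^*$ whenever $n\ge m$.

**Remark 1.** Conditions (A1)–(A3) imply (B1)–(B4) and (3). If both steps tend to zero, then $\kappa=1$, and none of (B1)–(B4) depends on the problems.

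**Theorem 1.** *Fix $\mathcal L_1,\mathcal L_2>0$ and parameter sequences satisfying (B1)–(B4).*

*(i) If (3) holds, then for all problems satisfying the standing assumptions and all $z^0,z^1$, the sequence $\{z^k\}$ converges weakly to a point of $\Theta$.*

*(ii) If (3) fails, then there are problems on $\ell^2$ with $0\in\Theta$, and starting points, for which $\{z^k\}$ has no weak limit. One can take $\phi_1=\omega_1=0$, one of $\phi_2,\omega_2$ the indicator function of a closed subspace, and the other a nonnegative lower semi-continuous sublinear function.*

Both parts rest on the same estimates. Define

$$D_k:=z^k-z^{k-1},\qquad a_k:=\|p^k-w^k\|,\qquad b_k:=\|q^k-y^k\|,$$

$$t_k:=1+\sum_{j\ge k}\prod_{i=k}^j\alpha_i,\qquad x^k:=z^k+(t_k-1)D_k.$$

By (B3), $\{t_k\}$ is bounded, and $t_k=1+\alpha_kt_{k+1}$. Hence $x^k-w^k=(t_{k+1}-1)\alpha_kD_k$ and

$$x^{k+1}=x^k+t_{k+1}r_k,\qquad r_k:=z^{k+1}-w^k=\lambda_k(p^k-w^k)+\gamma_k(q^k-y^k). \tag{5}$$

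**Lemma 3.** *Assume (B1)–(B3). There are $C_0>0$ and $K\in\mathbb N$, depending only on the parameter sequences and on $\mathcal L_1,\mathcal L_2$, with the following properties.*

*(i) For $u\in\Theta$, the limit $\lim_k\|x^k-u\|$ exists, and*

$$\sup_k\|x^k-u\|^2+\sum_{k\ge1}\big(\|D_k\|^2+a_k^2+b_k^2+H_k\big)\le C_0\big(\|z^0-u\|^2+\|z^1-u\|^2\big), \tag{6}$$

*where $H_k:=\|x^k-p^k\|^2+\sigma_kf(p^k)+\|x^k-q^k\|^2+\sigma_k^*g(q^k)$. In particular, $x^k-z^k\to0$ and $x^{k+1}-x^k\to0$.*

*(ii) There is a sequence $\zeta_m\to0$ such that, for all $x\in\mathcal H$ and $K\le m\le n$,*

$$\|x^n-x\|^2\le\|x^m-x\|^2+\zeta_m+3\sum_{k=m}^{n-1}\big(\mathcal E_f(\sigma_k,x)+\mathcal E_g(\sigma_k^*,x)\big). \tag{7}$$

**Proof.** Choose $\kappa'$ with $5\limsup\alpha_k<\kappa'<\kappa$, and put $\bar\alpha=\kappa'/5$ and $\theta=(\kappa-\kappa')/2$. Choose $K$ such that, for $k\ge K$,

$$\alpha_k\le\bar\alpha,\qquad \kappa'+\theta\le1-\tfrac12\max\{\sigma_k\mathcal L_1,\sigma_k^*\mathcal L_2\}.$$

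For these $k$ we have $1\le t_{k+1}\le1/(1-\bar\alpha)\le5/4$.

Let $x\in\mathcal H$. Applying convexity of $\|\cdot\|^2$ to the definitions of $z^{k+1}$ and $y^k$ gives

$$\|z^{k+1}-x\|^2-\|w^k-x\|^2\le\lambda_k\big(\|p^k-x\|^2-\|w^k-x\|^2\big)+\gamma_k\big(\|q^k-x\|^2-\|y^k-x\|^2\big). \tag{8}$$

Expanding (5) and using $D_{k+1}=\alpha_kD_k+r_k$, we obtain

$$\begin{aligned}\|x^{k+1}-x\|^2-\|x^k-x\|^2={}&t_{k+1}\big(\|z^{k+1}-x\|^2-\|w^k-x\|^2\big)\\&+t_{k+1}(t_{k+1}-1)\big(\|D_{k+1}\|^2-\alpha_k^2\|D_k\|^2\big).\end{aligned} \tag{9}$$

(i) Let $k\ge K$ and $S_k:=\lambda_ka_k^2+\gamma_kb_k^2$. By the Cauchy–Schwarz inequality, $\|r_k\|^2\le2S_k$. By convexity,

$$\|D_{k+1}\|^2\le\bar\alpha\|D_k\|^2+\frac{2S_k}{1-\bar\alpha}. \tag{10}$$

Put $c=\bar\alpha/(1-\bar\alpha)^3$ and $V_k=\|x^k-u\|^2+c\bar\alpha\|D_k\|^2$. Note that $t_{k+1}(t_{k+1}-1)+c\bar\alpha\le c$. Combining (8) and (9) with Lemma 2(iii), and then using (10), we get

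$$\begin{aligned}V_{k+1}-V_k&\le-\kappa'S_k-2\theta\big(\lambda_k\sigma_kf(p^k)+\gamma_k\sigma_k^*g(q^k)\big)+c\big(\|D_{k+1}\|^2-\bar\alpha\|D_k\|^2\big)\\
&\le-\Big(\kappa'-\frac{2\bar\alpha}{(1-\bar\alpha)^4}\Big)S_k-2\theta\big(\lambda_k\sigma_kf(p^k)+\gamma_k\sigma_k^*g(q^k)\big).\end{aligned}$$

The coefficient of $-S_k$ is at least $\kappa'\big(1-\frac25(\frac54)^4\big)>\kappa'/50$. Hence $\{V_k\}$ converges.

By (B1) and (10), the sums over $k\ge K$ of $a_k^2$, $b_k^2$, $\sigma_kf(p^k)$, $\sigma_k^*g(q^k)$ and $\|D_k\|^2$ are at most a fixed multiple of $V_K$. The same holds for the sum of $H_k$, because $\|x^k-p^k\|$ and $\|x^k-q^k\|$ are at most $\|D_k\|+a_k+b_k$. Since $D_k\to0$, the limit of $\|x^k-u\|$ exists.

It remains to bound the initial terms. The two forward-backward operators fix $u$, and they are Lipschitz with constants $1+\sigma_k\mathcal L_1$ and $1+\sigma_k^*\mathcal L_2$. Together with Lemma 2(i) for $v=u$, this bounds $V_K$ and the finitely many terms with $k<K$ by a fixed multiple of $\|z^0-u\|^2+\|z^1-u\|^2$. This proves (6).

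(ii) Insert Lemma 2(ii) into (8) and (9), and sum over $k$. This gives (7) with $\zeta_m=3\sum_{k\ge m}(a_k^2+b_k^2+\|D_{k+1}\|^2)$. $\square$

**Proof of Theorem 1(i).** Put $E_k:=\mathcal E_f(\sigma_k,x^k)+\mathcal E_g(\sigma_k^*,x^k)$. Since $E_k\le H_k$, estimate (6) gives

$$\tau_n:=\sum_{k\ge n/2}E_k\to0.$$

For $n\ge2K$, choose an integer $m=m(n)\in[n/2,n]$ with $E_m\le2\tau_n/n$. Apply (7) with $x=x^m$. By (4) and (B4), each summand is at most $QE_m$. Therefore

$$\|x^n-x^{m(n)}\|^2\le\zeta_{m(n)}+3Q\tau_n\to0. \tag{11}$$

By (3), there is $c_0>0$ with $\sigma_m,\sigma_m^*\ge c_0/m\ge c_0/n$. Using (4) again,

$$\mathcal E_f(1,x^{m(n)})+\mathcal E_g(1,x^{m(n)})\le\max\{1,n/c_0\}\,\frac{2\tau_n}{n}\to0. \tag{12}$$

By (11), every weak cluster point of $\{x^n\}$ is a weak cluster point of $\{x^{m(n)}\}$. By (12) and weak lower semi-continuity, it lies in $\Theta$. Lemmas 1 and 3(i) complete the proof. $\square$

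**Proof of Theorem 1(ii).** We use only (5) and (6). These are symmetric under the exchange of $(f,\sigma_k,\lambda_k,w^k,p^k)$ with $(g,\sigma_k^*,\gamma_k,y^k,q^k)$. So we may assume that $\liminf_kk\sigma_k=0$.

The idea is to let $\phi_2$ be a sum of penalties for half-space constraints. Each penalty has little effect before its own time interval, and the penalties successively lead the iterates around a sequence of loops. Old penalties cannot obstruct a new loop, because the steps taken during that loop have a very small sum.

Let $\mathcal H=X\oplus Y$, where $X$ and $Y$ have orthonormal bases $e_0,e_1,\dots$ and $\xi_1,\xi_2,\dots$. Set $\phi_1=\omega_1=0$, let $\omega_2$ be the indicator function of $X$, and take $z^0=z^1=e_1$. Then $x^1=e_1$.

The function $\phi_2$ will satisfy $\phi_2\ge0=\phi_2(0)$, so that $f=\phi_2$ and $0\in\Theta$. By Lemma 3, there is $M\ge1$, *independent of the choice of such a $\phi_2$*, with

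$$t_k\le M,\qquad\|x^k\|\le M,\qquad\sum_k(a_k^2+H_k)\le M^2. \tag{13}$$

*Step 1: the path.* For $r\ge1$, the $r$-th loop runs from $e_r$ to $e_0$ and then from $e_0$ to $e_{r+1}$, along two quarter circles. Divide each quarter circle into $N_r=10\cdot2^r$ arcs of angle $\vartheta_r=\pi/(2N_r)$.

Let $d_1=e_1,d_2,d_3,\dots$ be the successive division points of all the loops. Put $j_1=1$, $j_{r+1}=j_r+2N_r$ and $J_r=\{j_r,\dots,j_{r+1}-1\}$. Then $d_{j_r}=e_r$ and $d_{j_r+N_r}=e_0$. For $j\in J_r$, define the unit forward tangent $v_j$ by

$$d_{j+1}=\cos\vartheta_r\,d_j+\sin\vartheta_r\,v_j. \tag{14}$$

On the two quarter circles of loop $r$, the tangents have the forms $-\sin t\,e_r+\cos t\,e_0$ and $-\sin t\,e_0+\cos t\,e_{r+1}$, with $0\le t<\pi/2$. It follows that, for $j\in J_r$,

$$\langle v_i,d_j\rangle\ge0\quad\text{if } j_r\le i\le j,\ \text{ or if } i<j=j_r. \tag{15}$$

Moreover,

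$$\prod_{r\ge1}(\cos\vartheta_r)^{2N_r}\ge1-\sum_{r\ge1}N_r\vartheta_r^2=1-\frac{\pi^2}{40}>\frac34. \tag{16}$$

*Step 2: the scales.* Put $\varepsilon_j=2^{-j}/100$ and $R_j=\lceil36M^6\varepsilon_j^{-4}\rceil$. We choose positive integers $m_j$ loop by loop. Once $m_j$ is chosen, we set

$$I_j=[m_j,(R_j+1)m_j)\cap\mathbb N,\qquad\delta_j=\frac{\varepsilon_j}{M^2\sqrt{m_j}},\qquad A_j=\frac{2M^2}{\varepsilon_j\delta_j\min_{k\in I_j}\sigma_k}.$$

Inside a loop we take $m_{j+1}=(R_j+1)m_j$. Thus the time interval of loop $r$ is

$$W_r:=\bigcup_{j\in J_r}I_j=[m,P_rm)\cap\mathbb N,\qquad m=m_{j_r},\quad P_r=\prod_{j\in J_r}(R_j+1).$$

The number $P_r$ does not depend on $m$, and (B4) gives $\sum_{k\in W_r}\sigma_k\le QP_r\,m\sigma_m$. Since $\liminf m\sigma_m=0$, we can choose $m_{j_r}$ beyond all the earlier intervals so that

$$M\Big(\sum_{i<j_r}\delta_iA_i\Big)\sum_{k\in W_r}\sigma_k\le\varepsilon_{j_{r+1}}. \tag{17}$$

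*Step 3: the function.* Put $\nu_j=\delta_jv_j+\xi_j$, so that $\|\nu_j\|\le2$, and define

$$\phi_2(z)=\sum_{j\ge1}A_j\max\{0,-\langle z,\nu_j\rangle\}.$$

This function is nonnegative, sublinear and lower semi-continuous, and it vanishes at $0$.

The linear map $\mu\mapsto\sum_j\mu_j\nu_j$ on $\ell^2$ is bounded, because $\sum\delta_j<\infty$. It is bounded below, because its $Y$-component is $\sum\mu_j\xi_j$. Hence

$$Z_\sigma=\Big\{\sum_j\mu_j\nu_j:\ \mu\in\ell^2,\ 0\le\mu_j\le\sigma A_j\Big\}$$

is closed and convex, and $\sigma\phi_2$ is the support function of $-Z_\sigma$. By Moreau's identity,

$$p^k-w^k=\sum_i\mu_{k,i}\nu_i,\qquad0\le\mu_{k,i}\le\min\{\sigma_kA_i,\ a_k\}.$$

The bound by $a_k$ comes from the $Y$-component.

Also $q^k=\mathbb P_Xy^k$, so $q^k-y^k\perp X$. Therefore (5) gives, for $k\le l$,

$$\mathbb P_X(x^l-x^k)=\sum_i\Lambda_i(k,l)\,v_i,\qquad\Lambda_i(k,l):=\delta_i\sum_{n=k}^{l-1}t_{n+1}\lambda_n\mu_{n,i}\ge0. \tag{18}$$

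By (13) and the Cauchy–Schwarz inequality,

$$\Lambda_i(k,l)\le M^2\delta_i\sqrt l,\qquad\Lambda_i(k,l)\le M\delta_iA_i\sum_{n=k}^{l-1}\sigma_n. \tag{19}$$

In particular, the series in (18) converges absolutely, and $\Lambda_i(k,l)\le\varepsilon_i$ whenever $l\le m_i$.

*Step 4: each constraint is almost met in its own interval.* The interval $I_j$ has $R_jm_j$ elements. By (13), there is $k_j\in I_j$ with $H_{k_j}\le M^2/(R_jm_j)$. For $k=k_j$, since $q^k\in X$,

$$\begin{aligned}\delta_j\langle x^k,v_j\rangle&=\langle p^k,\nu_j\rangle+\langle x^k-p^k,\nu_j\rangle-\langle x^k-q^k,\xi_j\rangle\\
&\ge-\frac{\phi_2(p^k)}{A_j}-3\sqrt{H_k}\ \ge\ -\frac{M^2}{\sigma_kA_j}-\frac{3M}{\sqrt{R_jm_j}}.\end{aligned}$$

By the choice of $A_j$ and $R_j$, each of the last two fractions is at most $\delta_j\varepsilon_j/2$. Hence

$$\langle x^{k_j},v_j\rangle\ge-\varepsilon_j. \tag{20}$$

*Step 5: the iterates follow the path.* Put $k_0=1$. We claim that, for $j\ge1$,

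$$\langle x^{k_j}-x^{k_{j-1}},d_j\rangle\ge-2\varepsilon_j. \tag{21}$$

Let $j\in J_r$, and expand the left side by (18). There are three kinds of terms.

- For $i>j$ we have $k_j\le m_i$. These terms contribute at least $-\sum_{i>j}\varepsilon_i=-\varepsilon_j$.
- The terms with $j_r\le i\le j$ are nonnegative by (15).
- If $j=j_r$, the terms with $i<j_r$ are also nonnegative by (15). If $j>j_r$, then $k_{j-1},k_j\in W_r$. By (19) and (17), these terms then contribute at least $-\varepsilon_{j_{r+1}}\ge-\varepsilon_j$.

This proves (21).

Put $s_j=\langle x^{k_j},d_j\rangle$. Since $x^1=d_1$, (21) gives $s_1\ge1-2\varepsilon_1$. For $j\in J_r$, relations (14), (20) and (21) give

$$s_{j+1}\ge\cos\vartheta_r\,s_j-\varepsilon_j-2\varepsilon_{j+1}=\cos\vartheta_r\,s_j-2\varepsilon_j.$$

By (16), $s_j\ge\frac34-2\varepsilon_1-2\sum_i\varepsilon_i>\frac12$ for every $j$. Taking $j=j_r+N_r$, we obtain

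$$\limsup_k\langle x^k,e_0\rangle\ge\tfrac12.$$

On the other hand, for $j=j_{r+1}-1$ we have $v_j=-\cos\vartheta_r\,e_0+\sin\vartheta_r\,e_{r+1}$. Then (20) gives $\cos\vartheta_r\langle x^{k_j},e_0\rangle\le\varepsilon_j+M\sin\vartheta_r$. Letting $r\to\infty$, we obtain

$$\liminf_k\langle x^k,e_0\rangle\le0.$$

So $\{x^k\}$ has no weak limit. Since $x^k-z^k\to0$, neither has $\{z^k\}$. $\square$

The question of [2] is now answered by Remark 1 and Theorem 1.

**Corollary 1.** *Assume (B1), $\alpha_k\ge0$ and $\limsup\alpha_k<1/5$. Let $\sigma_k=c\,k^{-s}$ and $\sigma_k^*=c^*k^{-s^*}$, where $c,c^*>0$ and $s,s^*\in(0,1]$. Then Algorithm 1 converges weakly to a point of $\Theta$ under the standing assumptions, whatever $\mathcal L_1$ and $\mathcal L_2$ are. This conclusion fails for some problems if either step sequence is replaced by $1/(k\log(k+1))$.*

The next result shows that the failure in Theorem 1(ii) depends on the domains of the objectives. It does not use (B4).

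**Theorem 2.** *Assume (B1)–(B3), $\sum\sigma_k=\sum\sigma_k^*=\infty$, and one of the following conditions:*

*(a) $\phi_2$ and $\omega_2$ are finite everywhere;*

*(b) the ratios $\sigma_k/\sigma_k^*$ and $\sigma_k^*/\sigma_k$ are bounded, and*
$$\overline{\operatorname{dom}\phi_2\cap\operatorname{dom}\omega_2}=\overline{\operatorname{dom}\phi_2}\cap\overline{\operatorname{dom}\omega_2}.$$

*Then $\{z^k\}$ converges weakly to a point of $\Theta$. If instead one of the two series converges, this conclusion fails for some finite-valued problems on $\mathbb R$ and some starting points.*

**Proof.** Let $u\in\Theta$ and $x\in\operatorname{dom}f\cap\operatorname{dom}g$. Let $k_j\le l_j$ be indices with $k_j\to\infty$. We have

$$2\langle x^l-x^k,u-x\rangle=\big(\|x^l-x\|^2-\|x^k-x\|^2\big)-\big(\|x^l-u\|^2-\|x^k-u\|^2\big).$$

So (4) and Lemma 3 give the implication

$$\sum_{k=k_j}^{l_j-1}\big(\sigma_kf(x)+\sigma_k^*g(x)\big)\to0\ \Longrightarrow\ \limsup_j\langle x^{l_j}-x^{k_j},u-x\rangle\le0. \tag{22}$$

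The steps are bounded. Hence (4) and (6) give

$$\tau_m:=\sum_{k\ge m}\big(\sigma_k\mathcal E_f(1,x^k)+\sigma_k^*\mathcal E_g(1,x^k)\big)\to0.$$

Suppose that $x^{m_j}\rightharpoonup\bar x$. By Lemma 1, it suffices to show that $\bar x\in\Theta$. Put $\eta_j=\sqrt{\tau_{m_j}}+1/j$. For a given $j$, call an index $k\ge m_j$ *$f$-good* if $\mathcal E_f(1,x^k)\le\eta_j$, and define *$g$-good* in the same way.

The sum of $\sigma_k$ over the indices $k\ge m_j$ that are not $f$-good is at most $\eta_j$. The same holds for $\sigma_k^*$ and $g$. In particular, good indices of each kind exist. If an $f$-good index is chosen for each $j$, every weak cluster point of the corresponding iterates minimizes $f$, and likewise for $g$.

*Case (a).* If the sum of $\sigma_k+\sigma_k^*$ over $k_j\le k<l_j$ tends to zero, then (22) applies to every $x\in\mathcal H$. Hence $x^{l_j}-x^{k_j}\rightharpoonup0$.

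Let $n_j$ be the first $f$-good index and $n_j'$ the first $g$-good index. By symmetry, and after passing to a subsequence, we may assume that $n_j'\le n_j$ and $x^{n_j}\rightharpoonup u$. Then $f(u)=0$.

No index in $[m_j,n_j')$ is good of either kind. So $x^{n_j'}\rightharpoonup\bar x$, and therefore $g(\bar x)=0$.

Let $n_j''$ be the last $g$-good index in $[n_j',n_j]$. No index strictly between $n_j''$ and $n_j$ is good of either kind, and $x^{k+1}-x^k\to0$. So $x^{n_j''}\rightharpoonup u$. Hence $g(u)=0$ and $u\in\Theta$.

Finally, $\sum_{k=m_j}^{n_j-1}\sigma_k\le\eta_j$, $f(\bar x)<\infty$ and $g(\bar x)=0$. Thus (22), applied with $x=\bar x$ between $m_j$ and $n_j$, gives $\|u-\bar x\|^2\le0$.

*Case (b).* The steps are comparable. So the sum of $\sigma_k+\sigma_k^*$ over the indices $k\ge m_j$ that are not both $f$-good and $g$-good is $O(\eta_j)$. Let $n_j$ be the first index that is both. Along a subsequence, $x^{n_j}\rightharpoonup u\in\Theta$. By (22),

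$$\langle u-\bar x,u-x\rangle\le0\qquad\text{for all }x\in\operatorname{dom}\phi_2\cap\operatorname{dom}\omega_2.$$

Since $x^k-p^k\to0$ and $x^k-q^k\to0$, the point $\bar x$ lies in $\overline{\operatorname{dom}\phi_2}\cap\overline{\operatorname{dom}\omega_2}$. We may therefore let $x\to\bar x$, which gives $\bar x=u$.

*Necessity.* Suppose that $\sum\sigma_k<\infty$; the other case is symmetric. Take $\mathcal H=\mathbb R$, $\phi_2=|\cdot|$ and $\phi_1=\omega_1=\omega_2=0$, so that $\Theta=\{0\}$. By (5), $|x^{k+1}-x^k|\le t_{k+1}\sigma_k$. If $z^0=z^1>\sum_kt_{k+1}\sigma_k$, then $\{z^k\}$ converges to a positive number. $\square$

**Open Problem.** What is the exact condition on the steps when (B4) is dropped and $\phi_2,\omega_2$ are arbitrary?

When the two problems coincide and $\sigma_k=\sigma_k^*$, Algorithm 1 becomes the following method.

**Algorithm 2** ([2]). Put $\mathcal U_k=\operatorname{prox}_{\sigma_k\phi_2}(\mathcal I-\sigma_k\nabla\phi_1)$. Given $z^0,z^1\in\mathcal H$, compute

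$$w^k=z^k+\alpha_k(z^k-z^{k-1}),\quad y^k=w^k+\beta_k(\mathcal U_kw^k-w^k),\quad z^{k+1}=(1-\gamma_k)\mathcal U_kw^k+\gamma_k\mathcal U_ky^k.$$

Condition (b) of Theorem 2 is then automatic, so the threshold (3) does not arise for a single problem.

**Corollary 2.** *Suppose that $\operatorname{Argmin}(\phi_1+\phi_2)\ne\emptyset$, that (B1)–(B3) hold with $\sigma_k^*=\sigma_k$ and $\mathcal L_2=\mathcal L_1$, and that $\sum\sigma_k=\infty$. Then Algorithm 2 converges weakly to a minimizer of $\phi_1+\phi_2$.*

## 4. Applications

### 4.1. Alternating Proximal Steps

Take $\phi_1=\omega_1=0$, $\alpha_k=0$, $\beta_k=\gamma_k=1$ and a nonincreasing sequence $\sigma_k=\sigma_k^*>0$. Conditions (B1)–(B4) hold, since $\mathcal L_1,\mathcal L_2$ may be taken arbitrarily small. Algorithm 1 becomes Passty's iteration [7]:

$$z^{k+1}=\operatorname{prox}_{\sigma_k\omega_2}\operatorname{prox}_{\sigma_k\phi_2}z^k.$$

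By Theorem 1, this iteration converges weakly for every pair of functions with a common minimizer, and every starting point, if and only if $\inf_kk\sigma_k>0$. The choice $\beta_k=0$, $\gamma_k=1/2$ gives the same criterion for the average of the two proximity operators.

### 4.2. Image Inpainting and Restoration Problems

Suppose that (B1) holds, that $\alpha_k\ge0$ with $\limsup\alpha_k<1/5$, and that $\sigma_k=\sigma_k^*>0$ tends to zero with $\sum\sigma_k=\infty$.

In the inpainting model of [2], $\phi_1$ is a least-squares term, $\phi_2$ is a multiple of the nuclear norm, $\omega_1=0$, and $\omega_2$ is the indicator function of the cone of nonnegative matrices. Since $\phi_2$ is finite, Theorem 2(b) applies whenever $\Theta\neq\emptyset$, that is, whenever some unconstrained minimizer is nonnegative. Algorithm 1 then converges to a solution of the constrained model.

For the restoration model $\min_{z\in\mathbb R^N}\frac12\|Bz-b\|_2^2+\tau\|z\|_1$ with $\tau>0$, Corollary 2 shows that Algorithm 2 converges to a solution without any estimate of $\|B\|$.

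## 5. Conclusions

The inertial algorithm of [2] converges weakly to a common minimizer with prescribed steps that do not depend on the Lipschitz constants, and with inertia that need not be summable. Under (B1)–(B4), the exact requirement is that both steps be bounded below by a positive multiple of $1/k$. For finite-valued objectives, under (B1)–(B3), the exact requirement is divergence of both step series. These results concern convergence only. We do not claim that vanishing steps are faster than a linesearch, or that the constant $1/5$ in (B3) is optimal.
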